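# Asymptotically Efficient Estimation of the Invariant Density and Its Derivatives from Independent Paths, without Mixing Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ independent stationary paths, of length $T$, of a one-dimensional ergodic diffusion with unit diffusion coefficient, and estimate the $l$th derivative of its invariant density $f$ in $L^2(\mathbb R)$. The only restriction is $\int (f^{(m)})^2\le R$ for an integer $m>l$. If $N\to\infty$ and $TN^{2/(2m+1)}\to\infty$, the minimax risk is equivalent to $R^\theta(\Gamma/N)^{1-\theta}$ with $\theta=(2l+1)/(2m+1)$, however fast $T$ grows. The constant $\Gamma$ is given by a variational formula and is strictly smaller than Pinsker's constant for independent points. For $m\le2$ it is expressed through the best constant in a Nash inequality. For the first derivative and every $m\ge2$, a path of any length is asymptotically worth fewer than ten independent points.

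**AMS Subject Classification:** 62M05, 62G07, 62G20.

**Key words:** ergodic diffusion, invariant density, derivative estimation, exact minimax constant, Nash's inequality, Poisson experiment.

## 1. Introduction

Let $X$ solve the equation
$$dX_t=S(X_t)\,dt+dW_t,\qquad 0\le t\le T, \tag{1}$$
where $W$ is a Wiener process and the unknown trend is $S=f'/(2f)$ for a positive probability density $f$. Then $f$ is the invariant density, and we take $X_0$ with this density.

Dalalyan and Kutoyants [5] studied the estimation of $f'$ from one path when $\int(f^{(k+1)})^2\le R$, $k\ge2$. This ellipsoid comes arbitrarily close to null recurrent models. They therefore required three further integrals, which control the tails and the speed of mixing, to be bounded by a constant $D$. They found the exact constant in the minimax risk, of order $T^{-2k/(2k+1)}$, as $T\to\infty$ and then $D\to\infty$. Later sharp results on the trend [4, 17] and minimax rates for the density [1] also concern classes with uniform ergodic behaviour.

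We ask how much of this result survives on the whole ellipsoid. With one path there is no uniformly consistent estimator (Corollary 1). We therefore allow $N$ independent stationary paths; replicated paths are used for trend estimation, for instance, in [3]. The risk for $f'$ then has order $N^{-2k/(2k+3)}$, as if only the initial values were observed. The rest of the paths improves the constant, and we determine by how much.

Fix integers $0\le l<m$ and put
$$k=m-l,\qquad \theta=\frac{2l+1}{2m+1}.$$
We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$. For a nonnegative integrable function $u$ in the Sobolev space $H^m=H^m(\mathbb R)$, let
$$a(u)=\int u,\qquad b(u)=\|u^{(m)}\|^2 .$$
Let $\Sigma_R$ be the set of positive probability densities $f\in H^m$ with $b(f)\le R$. For such $f$ the trend is locally square integrable and $\int 1/f$ diverges at both infinities. Hence (1) has a unique weak solution, which is ergodic and reversible, and the laws of these solutions on $[0,T]$ are mutually equivalent. The minimax risk is
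$$r(N,T,R)=\inf_{\bar\vartheta}\ \sup_{f\in\Sigma_R}\mathbf E_f\|\bar\vartheta-f^{(l)}\|^2 ,$$
where $\bar\vartheta$ ranges over all estimators based on $N$ independent paths. The target and the ellipsoid of [5] correspond to $l=1$. Our main result is
$$r(N,T,R)=(1+o(1))\,R^\theta\Big(\frac{\Gamma}{N}\Big)^{1-\theta}\qquad\text{as } N\to\infty,\quad TN^{2/(2m+1)}\to\infty. \tag{2}$$

To define $\Gamma$ we introduce a limit experiment. Call the components $I$ of $\{u>0\}$ the *wells* of $u$. A well has a mass $\mu_I=\int_Iu$ and a shape $g_I=u\mathbf 1_I/\mu_I$. Let $\xi$ be a Poisson process with intensity $u$. The observation is
$$Y=\sum_I\xi(I)\,g_I .$$
Thus one sees $u$ with the mass of every well replaced by a Poisson count. Given $Y$, the points of $\xi$ are independent and have the densities $g_I$, so they carry no further information about $u$.

A *prior* is a random nonnegative function $U$ whose support and $H^m$-norm have nonrandom bounds. Its Bayes risk is
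$$\mathcal B(U)=\mathbf E\|U^{(l)}-\mathbf E(U^{(l)}\mid Y)\|^2 .$$
We define $\Gamma=\Gamma_{l,m}$ as the smallest constant such that
$$\mathcal B(U)\le\big(\Gamma\,\mathbf Ea(U)\big)^{1-\theta}\big(\mathbf Eb(U)\big)^\theta\quad\text{for all priors } U. \tag{3}$$

We compare $\Gamma$ with two other constants. Let $\kappa$ be the best constant in the Nash-type inequality
$$\|u^{(l)}\|^2\le\kappa\,a(u)^{2-2\theta}\,b(u)^\theta,\qquad u\ge0, \tag{4}$$
and let $\beta$ be the supremum of $\|g^{(l)}\|^2-\|g^{(m)}\|^2$ over probability densities $g\in H^m$. Optimizing over dilations of $g$ gives
$$\beta^{1-\theta}=\theta^\theta(1-\theta)^{1-\theta}\kappa . \tag{5}$$
The second constant is
$$\Pi=\frac{k\,\theta^{-\theta/(1-\theta)}}{\pi(2l+1)(m+l+1)} .$$
Pinsker's kernel estimator [13], built on $N$ independent points, has risk at most $R^\theta(\Pi/N)^{1-\theta}$. For $l=0$ this is the exact minimax risk with such data [7, 15].

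Section 2 contains the lower bound in (2), uniformly in $T$, and Section 3 the matching upper bound. Section 4, which does not depend on the other two, shows that $\beta\le\Gamma<\Pi$, that $\Gamma=\beta$ for $m\le2$, and that $\Pi<10\beta$ for $l=1$. For $m\ge3$ we have no closed form for $\Gamma$. Section 5 collects some remarks.

That the score $f'/f$ says little about the weights of separated modes is well known in score matching [10, 18]. Many small bumps are used for lower bounds on the line in [9], and the failure of Gaussian approximation for small densities is studied in [14]. Imposing the constraints in the mean, as in (3), goes back to Pinsker [13]. Conjugate priors are least favourable in the parametric problems of [8, 16]. We know of no earlier exact minimax constant for the invariant density or its derivatives on an unrestricted ellipsoid.

Besides (4), we use the standard interpolation inequality (see [12] for both): on an interval $J$ of length $d$,
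$$\int_J(u^{(i)})^2\le C\Big[d^{-2i-1}\Big(\int_J|u|\Big)^2+d^{2(m-i)}\int_J(u^{(m)})^2\Big],\qquad 0\le i\le m. \tag{6}$$
Constants denoted by $C$ depend only on $l,m,R$. Those denoted by $C_\varepsilon$ may also depend on $\varepsilon$.

## 2. Lower Bound

**THEOREM 1.** *For all $0\le l<m$ and $R>0$,*
$$\liminf_{N\to\infty}\ N^{1-\theta}\inf_{T>0}r(N,T,R)\ \ge\ \Gamma^{1-\theta}R^\theta .$$

*Proof.* Put $r_N(R)=\inf_Tr(N,T,R)$. The process $X_{s^2t}/s$ solves an equation of the form (1), with invariant density $sf(s\,\cdot)$. This dilation multiplies $b(f)$ by $s^{2m+1}$ and the loss by $s^{2l+1}$. Therefore
$$r_N(R)=R^\theta r_N(1). \tag{7}$$

We first extend the model to densities with zeros. Let $f\in H^m\cap C^1$ be a compactly supported probability density. Since $f$ is Lipschitz, $\int1/f$ diverges at both ends of every well $I$. The diffusion with trend $g_I'/(2g_I)$ therefore stays in $I$, and its invariant density is $g_I$. Let $\mathbf P_f^*$ be the law obtained by choosing $I$ with probability $\mu_I$ and running this stationary diffusion.

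**LEMMA 1.** *If $b(f)<R$, the risk of any estimator at $f$, computed for $N$ independent paths with law $\mathbf P^*_f$, is at most its maximal risk over $\Sigma_R$.*

*Proof.* Let $f_\eta=(1-\eta)f+\eta\varphi$, where $\varphi$ is the standard normal density. Then $f_\eta\in\Sigma_R$ for small $\eta$, and $f_\eta\to f$ in $L^1\cap H^m$ as $\eta\to0$.

The trends $S_\eta$ converge to $S=f'/(2f)$ uniformly on each compact subinterval $I_0$ of a well. Start both diffusions at $x\in I_0$ and stop them on leaving $I_0$. By Girsanov's formula, the Kullback–Leibler distance between their laws is at most $\frac T2\sup_{I_0}|S_\eta-S|^2$, which tends to zero. The probability that the limit diffusion leaves $I_0$ before time $T$ tends to zero as $I_0$ increases to the well.

So the unstopped laws converge in total variation for every $x$ with $f(x)>0$. The initial densities converge in $L^1$, hence $\mathbf P_{f_\eta}\to\mathbf P_f^*$ in total variation. This proves the assertion for a truncated loss, and monotone convergence removes the truncation. □

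Let $U$ be a prior with $C^1$ realizations, and suppose that $\bar a=\mathbf Ea(U)$ and $\bar b=\mathbf Eb(U)$ are positive. Fix $\varepsilon>0$ and put
$$n=\lceil(1+\varepsilon)N/\bar a\rceil,\qquad R_N=\frac{(1+\varepsilon)\bar b}{n\bar a^2}.$$
Let $V$ be the sum of $n$ independent copies of $U$, translated to disjoint closed intervals. Then $\mathcal B(V)=n\mathcal B(U)$, and $\|V^{(l)}\|\le c\sqrt n$ with $c$ depending only on the prior $U$. Let $\xi$ and $Y$ correspond to the intensity $V$, and put $f=V/a(V)$. By Chebyshev's inequality, the event
$$\Big|\frac{a(V)}{n\bar a}-1\Big|\le n^{-1/3},\qquad b(f)<R_N,\qquad \xi(\mathbb R)\ge N \tag{8}$$
has probability tending to one.

If $\xi(\mathbb R)\ge N$, draw $N$ points of $\xi$ at random without replacement. For each of them, run an independent stationary diffusion on $[0,T]$ in its well. This simulation requires only $Y$. Given $V$ and the event $\xi(\mathbb R)\ge N$, it produces $N$ independent paths with law $\mathbf P_f^*$.

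Apply to these paths an estimator $\bar\vartheta$ whose maximal risk over $\Sigma_{R_N}$ is $r$. Let $\hat v$ be the projection of $n\bar a\,\bar\vartheta$ on the ball of radius $c\sqrt n$, and let $\hat v=0$ if $\xi(\mathbb R)<N$. On the event (8) we have $\|n\bar af^{(l)}-V^{(l)}\|=o(\sqrt n)$, and Lemma 1 applies. Outside it, the loss of $\hat v$ is at most $4c^2n$. Consequently
$$\sqrt{n\mathcal B(U)}\le\big(\mathbf E\|\hat v-V^{(l)}\|^2\big)^{1/2}\le n\bar a\sqrt r+o(\sqrt n),$$
where the remainder depends on neither $T$ nor $\bar\vartheta$. Thus $r_N(R_N)\ge(\mathcal B(U)+o(1))/(n\bar a^2)$, and (7) gives
$$\liminf_{N\to\infty}N^{1-\theta}r_N(1)\ge\frac{\mathcal B(U)}{(1+\varepsilon)\,\bar a^{1-\theta}\,\bar b^{\theta}} .$$

Let $\varepsilon\to0$ and take the supremum over $U$. For $m\ge2$ every prior has $C^1$ realizations. For $m=1$, Steps 1 and 2 in Section 4 show that smooth priors already give the constant $\Gamma$. □

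Since $r(N,T,R)$ is nonincreasing in $N$ and $\Gamma\ge\beta>0$, we obtain the following.

**COROLLARY 1.** *There is $c=c(l,m)>0$ such that $r(N,T,R)\ge cR^\theta N^{\theta-1}$ for all $N\ge1$, $T>0$ and $R>0$.*

## 3. An Asymptotically Efficient Estimator

**THEOREM 2.** *If $T_NN^{2/(2m+1)}\to\infty$, then*
$$\limsup_{N\to\infty}N^{1-\theta}\,r(N,T_N,R)\le\Gamma^{1-\theta}R^\theta .$$

*Proof.* We cover the line by windows. In a crowded window we use a kernel estimator, and in the others an estimator derived from the limit experiment.

Fix $\varepsilon\in(0,1)$. We suppose that, besides the $N$ paths, we have $\lceil\varepsilon N\rceil$ independent *pilot points* with density $f$. Taking them from the sample costs a factor $(1+\varepsilon)^{1-\theta}$, which disappears as $\varepsilon\to0$.

Put $h=N^{-1/(2m+1)}$, replace each path by $X_{h^2t}/h$, and rescale the pilot points likewise. The new paths have length $\tau=T_N/h^2\to\infty$ and invariant density $u/N$, where
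$$u(x)=Nhf(hx),\qquad a(u)=N,\qquad b(u)\le NR .$$
Passing from $f^{(l)}$ to $u^{(l)}$ multiplies the loss by $N^{2-\theta}$. Set
$$\nu=(1-\theta)\Gamma^{1-\theta}R^\theta,\qquad\lambda=\theta(\Gamma/R)^{1-\theta}.$$
Then $\nu+\lambda R=\Gamma^{1-\theta}R^\theta$, so it suffices to estimate $u^{(l)}$ with risk at most $N(\nu+\lambda R+C\varepsilon)$. By (3) and Young's inequality, every prior satisfies
$$\mathcal B(U)\le\mathbf E[\nu a(U)+\lambda b(U)]. \tag{9}$$

Let $L$ be the occupation measure of the rescaled paths,
$$L(\phi)=\sum_{j=1}^N\frac1\tau\int_0^\tau\phi(X^j_t)\,dt .$$
By stationarity and Jensen's inequality,
$$\mathbf EL(\phi)=\int\phi u,\qquad\mathbf{Var}\,L(\phi)\le\int\phi^2u . \tag{10}$$
The next bound uses time reversal in the manner of Lyons and Zheng [11].

**LEMMA 2.** *If $\phi$ is bounded, vanishes outside a compact interval $I$, and $\int\phi u=0$, then*
$$\mathbf EL(\phi)^2\le\frac{4|I|}{\tau\min_Iu}\Big(\int|\phi|u\Big)^2 .$$

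*Proof.* Let $w(x)=u(x)^{-1}\int_{-\infty}^x\phi u$. This function is absolutely continuous and vanishes outside $I$. If $F'=w$, Itô's formula gives
$$\big[F(X_\tau)-F(X_0)\big]-\frac12\int_0^\tau\phi(X_t)\,dt=\int_0^\tau w(X_t)\,dW_t .$$
Time reversal changes the sign of the first term and preserves the second, so they are orthogonal. Hence $\mathbf E(\int_0^\tau\phi(X_t)dt)^2\le4\tau N^{-1}\int w^2u$. It remains to sum over the independent paths and to use $|wu|\le\int|\phi|u$. □

Choose a smooth kernel $Q$, supported in $[-1,1]$, whose Fourier transform satisfies $|\hat Q(\omega)-1|\le\sqrt\varepsilon\,|\omega|^k$. A kernel of order $k$ with a small bandwidth will do. Then
$$\|Q*u^{(l)}-u^{(l)}\|^2\le\varepsilon\,b(u). \tag{11}$$
The kernel estimator is $\tilde v=Q^{(l)}*L$. Its mean is $Q*u^{(l)}$.

**LEMMA 3.** *There is $d_0=d_0(\varepsilon)\ge1$ with the following property. If $\tau,d\ge d_0$, and $J$ is the $d$-neighbourhood of a bounded interval $J^0$, then*
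$$\int_{J^0}\mathbf{Var}\,\tilde v(x)\,dx\le2\varepsilon\int_J\big[u+(u^{(m)})^2\big]+d_0|J| .$$

*Proof.* Let $\phi=Q^{(l)}(x-\cdot)$ and $I=[x-s,x+s]$ with $s\ge1$, and put $\bar u=\max_Iu$. The constants $C_\varepsilon$ below do not depend on $s$.

If $\bar u>2\min_Iu$, then $\bar u\le2\int_I|u'|$, and (10) gives $\mathbf{Var}\,\tilde v(x)\le C_\varepsilon\int_I|u'|$.

Otherwise put $\gamma=\int\phi u/\int_Iu$, so that $|\gamma|\le C_\varepsilon/s$. Apply (10) to $\gamma\mathbf 1_I$ and Lemma 2 to $\phi-\gamma\mathbf 1_I$. We obtain
$$\mathbf{Var}\,\tilde v(x)\le C_\varepsilon u(x)\Big(\frac1s+\frac s\tau\Big)\le\varepsilon u(x),$$
provided $s=s(\varepsilon)$ is large and $\tau\ge s^2$. For $d\ge s$ it follows that
$$\int_{J^0}\mathbf{Var}\,\tilde v\le\varepsilon\int_Ju+C_\varepsilon s\int_J|u'| .$$

Cut $J$ into intervals $J'$ with lengths between $\ell$ and $2\ell$. By (6),
$$\int_{J'}|u'|\le C\ell^{-1}\int_{J'}u+C\ell^{m-1/2}\Big(\int_{J'}(u^{(m)})^2\Big)^{1/2}.$$
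Take $\ell=\ell(\varepsilon)$ large, apply $\sqrt y\le\eta y+\eta^{-1}$ with $\eta=\eta(\varepsilon)$ small, and sum over the intervals. □

Most windows carry very little mass, so an error of fixed size in each window cannot be allowed. The next lemma deals with this difficulty.

**LEMMA 4.** *Let $U$ be a prior and $M(Y)=\mathbf E(U^{(l)}\mid Y)$. Define $\Phi$ as $0$ if $\xi(\mathbb R)=0$, as the projection of $M$ on the ball of radius $\sqrt\nu$ if $\xi(\mathbb R)=1$, and as $M$ otherwise. Then*
$$\mathbf E\|\Phi-U^{(l)}\|^2\le\mathbf E[\nu a(U)+\lambda b(U)].$$

*Proof.* By homogeneity, (9) implies
$$\inf_\Psi\int\mathbf E_v\|\Psi(Y)-v^{(l)}\|^2\,\pi(dv)\le\int[\nu a(v)+\lambda b(v)]\,\pi(dv) \tag{12}$$
for every finite measure $\pi$ proportional to the law of a prior. We apply this after adding very small intensities to the law of $U$.

Let $\Omega_1=\{\xi(\mathbb R)=1\}$. On this event $Y=g_I$ for one well $I$. Let $\Omega_{1,\delta}$ be the part of $\Omega_1$ where $\mu_I\ge\sqrt\delta$. On $\Omega_{1,\delta}$ put $\tilde g=\zeta U/\mu_I$, where $\zeta$ is the indicator of the $\delta$-neighbourhood of $I$ convolved with a fixed smooth density on $[-\delta,\delta]$. For fixed $\delta$ the functions $\tilde g$ are bounded in $H^m$. Moreover, $I$ is a well of $\tilde g$ with mass one and shape $Y$, and $a(\tilde g)=1+O(\sqrt\delta)$.

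Put $w=(\|M(Y)\|/\sqrt\nu-1)_+$, a bounded variable. Let $\pi$ be the sum of the law of $U$, an atom of size $t$ at the zero function, and the image of the measure $\eta^{-1}w\mathbf 1_{\Omega_{1,\delta}}\,d\mathbf P$ under $\eta\tilde g$.

The intensity $\eta\tilde g$ produces the observation $g_I$ with probability $\eta e^{-\eta a(\tilde g)}$. So the integral on the left of (12) is at least
$$\mathbf E\|\Psi(Y)-U^{(l)}\|^2+t\|\Psi(0)\|^2+\mathbf E\big[we^{-\eta a(\tilde g)}\|\Psi(Y)-\eta\tilde g^{(l)}\|^2;\ \Omega_{1,\delta}\big].$$
The right side of (12) equals
$$\mathbf E[\nu a(U)+\lambda b(U)]+\mathbf E\big[w\{\nu a(\tilde g)+\eta\lambda b(\tilde g)\};\ \Omega_{1,\delta}\big].$$

For small $\eta$ the infimum may be restricted to $\|\Psi\|\le1+\operatorname{ess\,sup}\|U^{(l)}\|$. We can therefore let $\eta\to0$ and then $\delta\to0$, uniformly in $\Psi$. Minimize the resulting expression for each value of $Y$, and let $t\to\infty$. This gives
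$$\mathcal B(U)+\mathbf P(Y=0)\|M(0)\|^2+\mathbf E\Big[\frac{w\|M\|^2}{1+w}-\nu w;\ \Omega_1\Big]\le\mathbf E[\nu a(U)+\lambda b(U)].$$
Since $w\|M\|^2/(1+w)-\nu w=(\|M\|-\sqrt\nu)_+^2$, the left side is the risk of $\Phi$. □

We now return to the diffusion and estimate $u$ inside one window.

**LEMMA 5.** *Let $\chi$ be a smooth function with values in $[0,1]$ and support in a compact interval $J$, and let $A\ge1$. If $N$ and $\tau$ are large enough, there is an estimator $\Phi$, equal to zero when no path visits $J$, such that for all $u$, with $U=\chi u$,*
$$\mathbf E\|\Phi-U^{(l)}\|^2\le(\nu+\varepsilon)a(U)+(\lambda+\varepsilon)b(U)+C\,a(U)^2\,\mathbf 1_{\{a(U)>A\}} . \tag{13}$$

*Proof.* We may use auxiliary randomization, because averaging over it does not increase the risk. Choose a time $\sigma$ uniformly in $[0,\tau]$ and keep each point $X_\sigma^j$, independently, with probability $\chi(X^j_\sigma)$. Let $\xi$ be the resulting point measure and put
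$$\Lambda=\chi L=\mathbf E(\xi\mid\text{paths}).$$

Define $B$ and $\rho$ by $\rho^2=\kappa A^{2-2\theta}B^\theta=\lambda B/4$, so that $\rho=CA$. Let $\mathcal D$ be the class of estimators satisfying
$$\|\Phi\|\le\rho,\qquad\Phi=0\ \text{ if }\xi(J)=0,\qquad\|\Phi\|^2\le\nu\ \text{ if }\xi(J)=1 . \tag{14}$$
Write $a=a(U)$ and $b=b(U)$. By (4), every $\Phi\in\mathcal D$ satisfies (13) in the following three cases.

* If $a>A$, the loss is at most $2\rho^2+2\kappa a^{2-2\theta}b^\theta\le Ca^2+\lambda b$.
* If $a\le A$ and $b>B$, the loss is at most $4\kappa A^{2-2\theta}b^\theta\le\lambda b$.
* If $a\le a_0$, then $\mathbf E\|\Phi\|^2\le\nu a+\rho^2a^2$ and $\|U^{(l)}\|^2\le\kappa a_0^{1-\theta}(a+b)$. This gives (13) for a small $a_0=a_0(A,\varepsilon)>0$.

Let $\mathcal K$ be the set of nonnegative functions in $H^m$ with support in $J$, $a\le A$ and $b\le B$. In the remaining case $U\in\mathcal K$ and $\varepsilon a\ge\varepsilon a_0$. It is thus enough to prove that
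$$\limsup_{N,\tau\to\infty}\ \min_{\Phi\in\mathcal D}\ \sup_{u:\,\chi u\in\mathcal K}\big\{\mathbf E\|\Phi-U^{(l)}\|^2-\nu a(U)-\lambda b(U)\big\}\le0 . \tag{15}$$

For fixed $N$ and $\tau$, all laws of the data are equivalent to one law $\mathbf P_0$. The class $\mathcal D$ is convex and weakly compact in $L^2(\mathbf P_0;L^2(\mathbb R))$. Each risk is convex and norm continuous on $\mathcal D$, hence weakly lower semicontinuous. The minimax theorem [6] allows one to exchange min and sup for a function that is convex and lower semicontinuous on a compact convex set and affine in its other argument. So it suffices to bound the minimum over $\mathcal D$ of the average of the braces in (15) under an arbitrary finitely supported law of $u$.

Take any sequence of such laws, with $N,\tau\to\infty$. The set $\mathcal K$ is compact in $C^{m-1}(J)$, and
$$\mathbf E\Lambda(J)^2\le\mathbf E\xi(J)^2\le A+A^2 .$$
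Along a subsequence, $(U,\xi,\Lambda)$ therefore converges in law, the measures being given the weak topology. We use the same letters for the limit. It has three properties.

(i) *Given $U$, the process $\xi$ is Poisson with intensity $U$.* Before the limit, its conditional law is within $A^2/N$ of this Poisson law in total variation. The Poisson law depends continuously on $U$.

(ii) *$\mathbf E(\Lambda\mid U)=U\,dx$ and $\mathbf E(\xi\mid U,\Lambda)=\Lambda$.* These identities hold before the limit. Tested against bounded continuous functions, they pass to the limit by uniform integrability.

(iii) *On each well of $U$, the measure $\Lambda$ is a constant multiple of $U\,dx$.* Let $\phi_1,\phi_2$ be continuous and supported in a compact interval $I_0\subset J$, and put
$$\Delta=\Lambda(\phi_1)\int\phi_2U-\Lambda(\phi_2)\int\phi_1U .$$
Before the limit, and given $u$, we have $\Delta=L(\phi)$ with $\int\phi u=0$ and $\int|\phi|u\le2A^2\sup|\phi_1|\sup|\phi_2|$. Since $U\le u$, Lemma 2 gives $\mathbf E[\Delta^2\min_{I_0}U]=O(1/\tau)$. Hence $\Delta^2\min_{I_0}U=0$ almost surely in the limit. Now let $I_0$ run over rational intervals and $\phi_1,\phi_2$ over countable dense sets.

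By (ii) and (iii), $\Lambda$ has a density $\sum_IZ_IU\mathbf 1_I$ with constants $Z_I\ge0$, and $Z_I>0$ whenever $\xi(I)>0$. Recall that $U$ vanishes at the ends of each well. So the well of an atom $x$ of $\xi$ is the union of the open rational intervals that contain $x$ and on which $\Lambda$ dominates a positive multiple of Lebesgue measure. Its shape is the normalized restriction of $\Lambda$. Consequently, *$Y$ is a Borel function of $(\xi,\Lambda)$.*

By (i) and Lemma 4, there is a function $\Phi(\xi,\Lambda)$ with
$$\mathbf E\|\Phi-U^{(l)}\|^2\le\mathbf E[\nu a(U)+\lambda b(U)]$$
in the limit. It satisfies (14), because $\|U^{(l)}\|\le\rho$ on $\mathcal K$. Approximate it in mean square by a continuous function of $(\xi,\Lambda)$, and project this function on the ball prescribed by (14). The result is still continuous, since $\xi(J)$ is a locally constant function of the point measure $\xi$.

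We have obtained a member of $\mathcal D$ whose average risk converges along the subsequence to its risk in the limit. On $\mathcal K$ the functional $a$ is continuous and $b$ is lower semicontinuous. The error of approximation is arbitrarily small, so (15) follows. □

It remains to put the windows together. Let $p=\lceil1/\varepsilon\rceil$ and $d\ge d_0$. For $j\in\mathbb Z$ define
$$J_j^0=[jd,(j+p)d],\qquad J_j=[(j-1)d,(j+p+1)d],$$
$$a_j=\int_{J_j}u,\qquad b_j=\int_{J_j}(u^{(m)})^2,\qquad b_j^0=\int_{J_j^0}(u^{(m)})^2 .$$
Let the $\chi_j$ be translates of one smooth cutoff, equal to one on $J_j^0$, supported in $J_j$, and satisfying $|\chi_j^{(i)}|\le Cd^{-i}$ for $i\le m$. Leibniz's rule and (6), applied to the two intervals of $J_j\setminus J^0_j$, give
$$b(\chi_ju)\le b_j^0+C(b_j-b_j^0)+Cd^{-2m-1}a_j^2 . \tag{16}$$

Let $\Phi_j$ be the translates of the estimator of Lemma 5, and put $n_0=d_0(p+2)d$. Define $\hat v_j=\Phi_j$ if $J_j$ contains at most $n_0$ pilot points, and $\hat v_j=\tilde v$ otherwise. Let $q_j$ be the probability of the first case.

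The number of pilot points in $J_j$ is binomial, with mean between $\varepsilon a_j$ and $2\varepsilon a_j$. Markov's inequality, in its ordinary and exponential forms, yields
$$(1-q_j)\,n_0\le2\varepsilon a_j,\qquad q_j\le\exp\Big(1-\frac{\varepsilon a_j}{2n_0}\Big).$$
In particular $q_ja_j\le2n_0/\varepsilon$. As $n_0$ is linear in $d$, we can fix $d$ so large that $d^{-2m-1}q_ja_j\le\varepsilon$. We then fix $A$ so large that $q_ja_j\le\varepsilon$ whenever $a_j>A$. These choices do not depend on $u$, $N$ or $\tau$.

The pilot points are independent of the paths. Hence Lemmas 3 and 5 and (16) give, for large $N$,
$$\mathbf E\int_{J_j^0}(\hat v_j-u^{(l)})^2\le\nu a_j+\lambda b_j^0+C(b_j-b_j^0)+C\varepsilon(a_j+b_j)+\int_{J_j^0}(Q*u^{(l)}-u^{(l)})^2 .$$
Our estimator is
$$\hat v=\frac1p\sum_j\hat v_j\,\mathbf 1_{J_j^0}.$$
Almost every point lies in $p$ of the intervals $J_j^0$ and in $p+2$ of the intervals $J_j$. Sum the last inequality over $j$, divide by $p$, and use convexity and (11). We obtain
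$$\mathbf E\|\hat v-u^{(l)}\|^2\le(\nu+C\varepsilon)a(u)+(\lambda+C\varepsilon)b(u)\le N(\nu+\lambda R+C\varepsilon).$$
This proves Theorem 2, and with Theorem 1 it proves (2). □

## 4. The Value of the Constant

**THEOREM 3.** *For all $0\le l<m$,*
$$\frac{\Pi}{(l+1)(2l+3)}<\beta\le\Gamma<\Pi .$$
*If $m\le2$, then $\Gamma=\beta$. In particular,*
$$\Gamma_{0,1}=\frac1{2\pi},\qquad\Gamma_{1,2}=\frac3{2z^3},$$
*where $z=4.4934\ldots$ is the smallest positive root of $\tan z=z$.*

*Proof. Step 1: $\Gamma\ge\beta$.* Let $g$ be a smooth compactly supported density. Put $U=\mu g$, where $\mu$ has the gamma law with shape $\gamma$ and scale $s$. The count $\xi(\mathbb R)$ is sufficient for $\mu$, and the posterior law is gamma with shape $\gamma+\xi(\mathbb R)$ and scale $s/(1+s)$. Thus
$$\mathbf E\mu=\gamma s,\qquad\mathbf E\mu^2=\gamma(1+\gamma)s^2,\qquad\mathbf E\,\mathbf{Var}(\mu\mid Y)=\frac{\gamma s^2}{1+s},$$
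and
$$\frac{\mathcal B(U)}{(\mathbf Ea(U))^{1-\theta}(\mathbf Eb(U))^\theta}=\frac{\|g^{(l)}\|^2}{b(g)^\theta}\cdot\frac{s^{1-\theta}}{(1+s)(1+\gamma)^\theta}.$$
For $s=(1-\theta)/\theta$ and $\gamma\to0$, the last factor tends to $\theta^\theta(1-\theta)^{1-\theta}$. The first factor can be made arbitrarily close to $\kappa$, by cutting off and mollifying a nearly extremal function in (4).

To obtain a bounded prior, replace $\mu$ by $\min(\mu,t)$. This does not increase the moments. It lowers the Bayes risk for $\mu$ by at most $\mathbf E[\mu^2;\mu>t]$, as one sees by using the Bayes rule of the truncated problem in the original one. Let $t\to\infty$ and apply (5).

*Step 2: $\Gamma\le\beta$ for $m\le2$.* If $m=2$, a nonnegative $U$ is continuously differentiable and $U'$ vanishes at every zero of $U$. So for $m\le2$ each shape $g_I$ belongs to $H^m(\mathbb R)$, and
$$U^{(l)}=\sum_I\mu_Ig_I^{(l)},\qquad\sum_I\mu_I^2\,b(g_I)\le b(U).$$
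By (4) and concavity, for every $x>0$,
$$\|g_I^{(l)}\|\le\sqrt\kappa\,(1-\theta)x^\theta+\sqrt\kappa\,\theta x^{\theta-1}\|g_I^{(m)}\| .$$
Let $c_I=\min\{1,\sqrt\kappa(1-\theta)x^\theta/\|g_I^{(l)}\|\}$ and use the estimator $\sum_I\xi(I)c_Ig_I^{(l)}$. The wells are disjoint, so its risk given $U$ is
$$\sum_I\big[c_I^2\mu_I+(1-c_I)^2\mu_I^2\big]\|g_I^{(l)}\|^2\le\kappa\big[(1-\theta)^2x^{2\theta}a(U)+\theta^2x^{2\theta-2}b(U)\big].$$
Take expectations and choose $x^2=\theta\,\mathbf Eb(U)/((1-\theta)\mathbf Ea(U))$. By (5), this gives (3) with $\beta$ in place of $\Gamma$.

*Step 3: the explicit values.* The sharp Nash inequality on the line [2] reads $\|g\|^6\le\frac{27}{16\pi^2}(\int|g|)^4\|g'\|^2$, with equality for $(1+\cos x)\mathbf 1_{\{|x|\le\pi\}}$. By (5), $\beta=1/(2\pi)$ for $l=0$, $m=1$.

Now let $l=1$, $m=2$, and $\mathcal E(g)=\|g'\|^2-\|g''\|^2$. Let $\beta_s$ be the supremum of $\mathcal E$ over densities in $H^2$ supported in $[-s,s]$. Then $\beta_s\uparrow\beta$, and we take $s$ so large that $\beta_s>0$. By (4), maximizing sequences are bounded in $H^2$, so a maximizer $g$ exists. Since
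$$\beta_s=\sum_I\mu_I^2\,\mathcal E(g_I)\le\beta_s\sum_I\mu_I^2,$$
it has a single well, which we translate to $(-w,w)$. Variations inside the well give
$$g''''+g''=-\beta_s\ \text{ on }(-w,w),\qquad g(\pm w)=g'(\pm w)=0 . \tag{17}$$

The even part $e$ of $g$ is also a probability density solving (17). Hence $\sin w\ne0$ and
$$e'(x)=\beta_s\Big(\frac{w\sin x}{\sin w}-x\Big),\qquad 1=-\int_{-w}^w xe'(x)\,dx=2\beta_s\psi(w),$$
where $\psi(w)=w^3/3+w(w\cot w-1)$.

Nonnegativity of $e$ forces $e''(w-)\ge0$, that is, $w\cot w\ge1$. This excludes $w\le\pi$, and gives $\psi(w)\ge z^3/3$ if $w\ge z$. On $(\pi,z]$ we have $\psi'(w)=-(w\cot w-1)^2\le0$, so again $\psi(w)\ge\psi(z)=z^3/3$. Thus $\beta\le3/(2z^3)$.

Conversely, consider
$$g_*(x)=\frac3{2z^3}\Big(1+\frac{z^2-x^2}2-\frac{\cos x}{\cos z}\Big)\mathbf 1_{\{|x|\le z\}} .$$
It decreases to zero on $[0,z]$, because $\sin x/x$ attains its minimum at $z$. By the computation above it has integral one and solves (17) with $w=z$ and right side $-3/(2z^3)$. Multiplying the equation by $g_*$ and integrating gives $\mathcal E(g_*)=3/(2z^3)$.

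*Step 4: $\Pi<(l+1)(2l+3)\beta$.* The Fejér density, with Fourier transform $(1-|\omega|)_+$, satisfies
$$\|g^{(i)}\|^2=\frac2{\pi(2i+1)(2i+2)(2i+3)} .$$
Substituting it in (4) and (5), we get
$$\frac\Pi\beta\le(l+1)(2l+3)\,\frac{2m+1}{2(m+l+1)}\left[\frac{(2l+2)(2l+3)/(2l+1)}{(2m+2)(2m+3)/(2m+1)}\right]^{\theta/(1-\theta)} .$$
The last two factors are less than one, since $(x+1)(x+2)/x$ increases along the positive odd integers.

*Step 5: $\Gamma<\Pi$.* Inequality (3) is invariant under the dilations $U\mapsto sU(s\,\cdot)$. We may therefore assume that $\mathbf Ea(U)=\mathbf Eb(U)=\bar a$.

Let $K$ be Pinsker's kernel, with $\hat K(\omega)=(1-|\omega/\alpha|^k)_+$. Then
$$\|K*U^{(l)}-U^{(l)}\|^2\le\alpha^{-2k}b(U),\qquad\|K^{(l)}\|^2=\frac{(1-\theta)k\,\alpha^{2l+1}}{\pi(2l+1)(m+l+1)} .$$
Choose $\alpha$ to minimize $\alpha^{-2k}+\|K^{(l)}\|^2$. The minimum is $\Pi^{1-\theta}$. Given $U$, the estimator $K^{(l)}*Y$ has integrated variance $\sum_I\mu_I\|K^{(l)}*g_I\|^2=a(U)\|K^{(l)}\|^2-G$, where
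$$G=\frac12\sum_I\int_I\!\int_I\|K^{(l)}(\cdot-x)-K^{(l)}(\cdot-y)\|^2\,U(x)\,g_I(y)\,dx\,dy .$$
Therefore
$$\mathcal B(U)\le\Pi^{1-\theta}\bar a-\mathbf EG . \tag{18}$$

We show that $\mathcal B(U)$ is small when $\mathbf EG$ is small. Let now $J_j=[j-1,j+2]$, and let $a_j$ and $b_j$ be the integrals of $U$ and $(U^{(m)})^2$ over $J_j$. Applying (6) on short subintervals gives
$$\int_j^{j+1}(U^{(l)})^2\le\varepsilon b_j+C_\varepsilon a_j^2 .$$

Take $Q$ as in (11). On $[j,j+1]$ use the estimator $Q^{(l)}*\xi$ if $\xi(J_j)\ge2$, and zero otherwise. This is allowed because $\xi$ can be simulated from $Y$. We have $\mathbf E[\xi(J_j)^2;\,\xi(J_j)\ge2\mid U]\le2a_j^2$ and $a_j^2\,\mathbf P(\xi(J_j)\le1\mid U)\le Ca_j$. So, for one constant $C_\varepsilon$, the conditional risk on $[j,j+1]$ is bounded by each of
$$2\varepsilon b_j+C_\varepsilon a_j^2\qquad\text{and}\qquad\varepsilon b_j+C_\varepsilon a_j+\int_j^{j+1}(Q*U^{(l)}-U^{(l)})^2 .$$
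Put $\eta=\varepsilon/C_\varepsilon$ and $\mathcal J=\{j:\ a_j>\eta,\ a_j>\eta b_j\}$. Use the first bound if $a_j\le\eta$ and the second otherwise. Summing over $j$, we get
$$\mathcal B(U)\le10\varepsilon\bar a+C_\varepsilon\,\mathbf E\sum_{j\in\mathcal J}a_j .$$

For $j\in\mathcal J$ we have $b_j\le a_j^2/\eta^2$, so (6) gives $\int_{J_j}(U')^2\le C_\varepsilon a_j^2$. Also $\max_{J_j}U\ge a_j/3$. Hence $U\ge a_j/6$ on a subinterval of $J_j$ of length $1/C_\varepsilon$. Each such subinterval lies in one well, and almost every point lies in at most three of them.

The squared norm in the definition of $G$ is at least $C^{-1}\min(1,|x-y|^2)$. Restricting the integral in $x$ to these subintervals, we find $\sum_{j\in\mathcal J}a_j\le C_\varepsilon G$. Thus
$$\mathcal B(U)\le10\varepsilon\bar a+C_\varepsilon\mathbf EG . \tag{19}$$
Fix $\varepsilon<\Pi^{1-\theta}/10$ and eliminate $\mathbf EG$ between (18) and (19). This gives
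$$\Gamma^{1-\theta}\le\frac{10\varepsilon+C_\varepsilon\Pi^{1-\theta}}{1+C_\varepsilon}<\Pi^{1-\theta},$$
and Theorem 3 is proved. □

## 5. Remarks

1. Under the conditions of (2), the ratio $\Pi/\Gamma$ is the number of independent points per path with which Pinsker's bound matches the minimax risk. It lies strictly between $1$ and $3$ for the density, and strictly between $1$ and $10$ for its derivative. It equals $\sqrt3$ for $l=0$, $m=1$, and $3.45\ldots$ for $l=1$, $m=2$. In the latter case (2) reads
$$r(N,T,R)\sim\Big(\frac{3}{2z^3N}\Big)^{2/5}R^{3/5}.$$

2. For $m\le2$, the proofs show that the least favourable densities are, up to truncation and smoothing, mixtures of disjoint translates of the Nash extremal with Dirichlet weights. They spread over intervals of growing length, so Theorem 1 does not cover classes with a uniform bound on the tails.

3. Every trend used in Lemma 1 equals $-x/2$ outside a compact set. The lower bound therefore holds already for diffusions that coincide with an Ornstein–Uhlenbeck process at infinity. What cannot be removed from the conditions of [5] is their uniformity over the class.

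4. For $l=1$, the rate $(NT)^{-2k/(2k+1)}$ suggested by [5] meets the rate $N^{-2k/(2k+3)}$ at $T=N^{-2/(2m+1)}$. This is the time scale in Theorem 2. We do not determine the constant when $TN^{2/(2m+1)}$ stays bounded.

5. For $m\ge3$ a well may end at a zero where $U''\ne0$. Its shape is then not in $H^m(\mathbb R)$, and Step 2 fails. We do not know whether $\Gamma=\beta$ in this case. Also, the estimator of Lemma 5 comes from a minimax theorem and is not explicit.
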